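# The sample complexity of dimensionality reduction for HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods reduce a hidden Markov model (HMM) over $v$ words to a small model on its hidden states, provided that an embedding of the words is available. We determine how much text is needed to learn the reduced model when the embedding must be learned too. For well-conditioned HMMs with a fixed number of states and any word frequencies $p$, the length needed to estimate the transition matrix to accuracy $\epsilon$ is, up to constant factors,
$$\inf_{\tau>0}\left\{\frac1{\tau q(\tau)}+\frac1{\epsilon^2q(\tau)^3}\right\},\qquad q(\tau)=\sum_w\frac{p_w^2}{p_w+\tau}.$$
For its characteristic polynomial, the cube becomes a square. The lower bounds hold for all estimators. The upper bounds are attained, without logarithmic loss, by a spectral algorithm whose running time is almost linear in the length of the text. At fixed accuracy, the transition matrix costs order $v$ words under uniform frequencies and order $(\log v/\log\log v)^3$ words under Zipf's law.

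## 1 Introduction

Hsu, Kakade and Zhang (2009) showed that an HMM can be learned from pairs and triples of observations. Foster, Rodu and Ungar (2012) projected all three observations onto $m$ dimensions, where $m$ is the number of hidden states. Their model is described by an $m\times m\times m$ tensor, and the vocabulary does not appear explicitly in their sample bound. However, their theorem assumes that the projection $U$ is given.

This leaves open whether the hidden dynamics can be learned without paying for the whole vocabulary. In the worst case they cannot: Huang, Kakade, Kong and Valiant (2018) proved that $\Omega(v)$ words are needed even to distinguish a two-state HMM from uniform noise. But word frequencies are far from uniform, and one would like to know the cost for the frequencies at hand. We determine it for every frequency distribution.

### 1.1 HMM set-up and notation

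Let $T$ be the $m\times m$ transition matrix and $O$ the $v\times m$ emission matrix, both column stochastic, with $m\ge2$. The hidden chain starts from its stationary distribution $\pi$, and $D=\operatorname{diag}(\pi)$. We observe a single text $x_1,\dots,x_N$. Write $O_w\in\mathbb R^m$ for row $w$ of $O$, $p_w=(O\pi)_w>0$ for the frequency of word $w$, and $\delta_i$ for a standard basis vector.

Fix $\kappa\in(0,1)$. The class $\mathcal H(p,\kappa)$ consists of the HMMs whose word frequencies are a rearrangement of $p$ and which satisfy two conditions.

**(H1)** For all $h$ and $k$, $\ \pi_h\ge\kappa$, $\ \sigma_{\min}(T)\ge\kappa$, and $\|T^k\delta_h-\pi\|_1\le\kappa^{-1}(1-\kappa)^k$.

**(H2)** For every $t>0$,
$$\sum_{w:\,p_w\ge\kappa t}\frac{O_wO_w^\top}{p_w}\ \succeq\ \kappa\Big(\sum_{w:\,p_w\ge t}p_w\Big)I .$$

For small $t$, (H2) is the usual requirement that the frequency-normalized emission matrix be well conditioned. For larger $t$, it says that this remains true when rare words are discarded. Without a condition of this kind, all the frequent words could be uninformative. Taking $t=\max_wp_w$ shows that the class is empty unless the sorted frequencies satisfy $p_m\ge\kappa p_1$.

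We also fix a running-time parameter $\eta\in(0,1)$. Positive constants $c,C$ depend only on $m,\kappa,\eta$, and may change from line to line.

### 1.2 The reduced dimension model

An *embedding* is a map $y$ from words to $\mathbb R^m$. Put $y_i=y(x_i)$, and let $W$ be the matrix with columns $E[y(x)\mid h]$. Then
$$
\begin{aligned}
\mu&=Ey_1=W\pi, & \Sigma&=Ey_2y_1^\top=WTDW^\top,\\
\Sigma'&=Ey_3y_1^\top=WT^2DW^\top, & K(a)&=E[y_3y_1^\top(y_2^\top a)]=WT\operatorname{diag}(W^\top a)TDW^\top .
\end{aligned}\tag{1}
$$
The model of Foster et al. is $(\mu,\Sigma,K)$ for $y=U^\top\delta_x$. Up to the change of coordinates $W$, it is the transition matrix $T$. The accuracy with which it can be estimated depends on how noisy the embedding is.

**Definition 1.** If $W$ is invertible, the *quality* of $y$ is $1/E\|W^{-1}y(x)\|^2$. Otherwise the quality is zero.

The vector $W^{-1}y(x)$ is an unbiased estimate of the state indicator $\delta_h$, so the quality is at most one.

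### 1.3 Comparison to Foster et al. and Huang et al.

We go beyond these papers in three ways.

1. The embedding is learned, and we determine the best quality that a text of given length can provide.
2. The upper and lower bounds match for each frequency distribution. The bounds of Huang et al. are worst case over frequencies. The bound of Foster et al. depends on the vocabulary implicitly, since it contains $\sigma_{\min}(\Sigma)^{-4}$, and $\sigma_{\min}(\Sigma)\le C\|p\|_2^2$ for orthonormal $U$.
3. Any fixed number of states is allowed, with no symmetry or reversibility assumption. The HMM upper bound of Huang et al. is for two states and symmetric $T$.

Our target is narrower than theirs: we estimate the reduced model, not the emission probabilities of all the words. We also do not optimize the dependence on $m$ and $\kappa$.

## 2 Theorems

**Definition 2.** For $d\in\{2,3\}$, let
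$$q(\tau)=\sum_w\frac{p_w^2}{p_w+\tau},\qquad N_d(p,\epsilon)=\inf_{\tau>0}\left\{\frac1{\tau q(\tau)}+\frac1{\epsilon^2q(\tau)^d}\right\}.$$
*Problem 3* is to estimate every entry of $T$ within $\epsilon$, up to relabeling the states. *Problem 2* is to estimate every coefficient of the characteristic polynomial of $T$ within $\epsilon$.

The problems are numbered by the order of the moments they require. As $\tau$ grows, $q(\tau)$ decreases from $1$ to $0$, while $\tau q(\tau)$ increases from $0$ to $\|p\|_2^2$.

In all lower bounds we fix $\kappa_0>0$, assume that the sorted frequencies satisfy $p_m\ge\kappa_0p_1$, and take $\kappa$ sufficiently small in terms of $m$ and $\kappa_0$.

**Theorem 1.** Let $d\in\{2,3\}$ and $0<\epsilon\le1$.

(a) If $N\ge CN_d(p,\epsilon)$, an algorithm using $O(N^{1+\eta})$ arithmetic operations solves Problem $d$ with probability at least $0.9$ for every model in $\mathcal H(p,\kappa)$.

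(b) If $\epsilon\le c$ and $N\le cN_d(p,\epsilon)$, no estimator does so, even if it is told the exact frequency of every word.

The algorithm is told nothing about individual words. It uses $p$ only through two numbers: a smoothing level $\tau$ and the value $q(\tau)$. Its main step is described by the next theorem.

**Theorem 2.** Let $\tau>0$.

(a) If $N\tau q(\tau)\ge C$ and $Nq(\tau)^2\ge C$, an algorithm using $O(N^{1+\eta})$ arithmetic operations finds an embedding of quality at least $c\,q(\tau)$, with probability at least $0.95$, for every model in $\mathcal H(p,\kappa)$.

(b) If $N\tau q(\tau)\le c$, no method attains quality $C(q(\tau)+N^{-1/2})$ with that probability throughout the class.

Before proving the theorems, we evaluate the formula for power laws.

**Corollary 1.** Let $p_w\propto w^{-a}$ for $1\le w\le v$, and let $v^{-1/2}\le\epsilon\le c$. With constants also depending on $a$, the optimal text lengths have the following orders.

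| Exponent | Characteristic polynomial | Transition matrix |
|---|---|---|
| $0\le a<1/2$ | $v$ | $v$ |
| $a=1/2$ | $v/\log(2v\epsilon^2)$ | $v/\log(2v\epsilon^2)$ |
| $1/2<a<1$ | $v\,(v\epsilon^2)^{-(2a-1)}$ | $v\,(v\epsilon^2)^{-(2a-1)/(2-a)}$ |
| $a=1$ | $\epsilon^{-2}\left(\frac{\log v}{\log(1/\epsilon)}\right)^2$ | $\epsilon^{-2}\left(\frac{\log v}{\log(\epsilon^{-1}\log v)}\right)^3$ |
| $a>1$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

**Proof of Corollary 1:** Cauchy–Schwarz gives $q(1/v)\ge1/2$, so $N_d\le2v+8\epsilon^{-2}$ for every $p$. Also $N_d\ge\|p\|_2^{-2}+\epsilon^{-2}$. These bounds give the first row, and $\tau=p_1$ gives the last.

In the other cases, restricting to $\tau=p_k$ changes the infimum by a constant factor. For such $\tau$,
$$q\asymp\sum_{w\le k}p_w+\frac1{p_k}\sum_{w>k}p_w^2.$$
Put $z=k/v$.

- If $a=1/2$, then $q\asymp\sqrt z\log(2/z)$ and $1/(\tau q)\asymp v/\log(2/z)$. The optimum has $\log(2/z)\asymp\log(2v\epsilon^2)$.
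- If $1/2<a<1$, the objective has order $vz^{2a-1}+\epsilon^{-2}z^{-d(1-a)}$. Balance the two terms.
- If $a=1$, it has order $\log^2v\,[\,k/\log(2k)+M/\log^d(2k)\,]$, where $M=\epsilon^{-2}\log^{d-2}v$. The minimum of the bracket has order $M/\log^dM$. $\square$

### 2.1 Reduction to the embedding problem

We use three consequences of (H1). First, $O_{wh}\le p_w/\kappa$. Second, for any function $g$ of three consecutive words,
$$\operatorname{Var}\Big(\frac1N\sum_{i=1}^Ng(x_i,x_{i+1},x_{i+2})\Big)\le\frac CN\,Eg^2.\tag{2}$$
Indeed, Cauchy–Schwarz handles overlapping windows. For separated windows, conditioning on their nearest hidden states bounds the covariance by $C(1-\kappa)^{|i-j|}Eg^2$. Third, $B$ stretches of text separated by gaps of length $L$ are within total variation $CB(1-\kappa)^L$ of independent stationary stretches.

Lemmas 1–4 are proved in the appendix.

**Lemma 1.** Given an embedding of quality at least $\theta$ and an independent text of length $N+2$, one can solve Problem $d$ with $\epsilon=C(N\theta^d)^{-1/2}$, with probability at least $0.98$, in linear time.

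**Lemma 2.** There is $c_1>0$ with the following property. If some $\tau$ satisfies
$$N\tau q(\tau)\le c_1\qquad\text{and}\qquad\epsilon^2\big(Nq(\tau)^d+1\big)\le c_1,$$
then no estimator solves Problem $d$ with probability $0.9$ throughout $\mathcal H(p,\kappa)$, even when given the frequency of every word.

**Proof of Theorem 1 and Theorem 2(b), given Theorem 2(a):** Suppose $N\ge CN_d$. A nearly minimizing $\tau$ satisfies $N\tau q\ge C/2$ and $N\epsilon^2q^d\ge C/2$, hence also $Nq^2\ge C/2$. Apply Theorem 2(a) to the first third of the text and Lemma 1 to the last third. This proves Theorem 1(a).

Suppose $N\le cN_d$. If $N\tau q(\tau)\le c_1$ for all $\tau$, apply Lemma 2 with $\tau$ large. Otherwise choose $\tau$ with $N\tau q=c_1$. Then
$$N\le\frac{cN}{c_1}+\frac c{\epsilon^2q^d},$$
so $N\epsilon^2q^d\le2c$ for small $c$. Lemma 2 now gives Theorem 1(b).

Finally, suppose a method attained quality $\theta\ge C(q+N^{-1/2})$ with $C$ large. Since $\theta\le1$, $N$ is large. Appending a gap and another stretch of text, Lemma 1 would solve Problem 2 from $4N$ words with error $O(1/(\theta\sqrt N))$. This contradicts Lemma 2. $\square$

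### 2.2 Finding the embedding

We construct an unbiased estimate of a polynomial approximation to the spectral projector of the normalized bigram covariance. It is enough to prove Theorem 2(a) for a text of length $10N$.

**The smoothing level.** For any $\tau$, put
$$\bar r_w=\frac{p_w}{p_w+\tau},\qquad \omega=\frac1q\sum_wp_w\bar r_w^2,\qquad n=\frac q\tau,\qquad\alpha=N\tau q.$$
Then $q=\sum_wp_w\bar r_w$ and $Nq^2=\alpha n$. Cauchy–Schwarz gives $q\le\omega\le1$, and $\bar r_w\le p_w/\tau$ gives $\sum_w\bar r_w^2\le n$.

Let $\alpha_0$ be a large constant, chosen after all the others. Decreasing $\tau$ only strengthens the conclusion, so first decrease it to the value $\tau_0$ at which $\alpha=\alpha_0$. The hypotheses then give $n(\tau_0)\ge1$.

Next let $\tau$ be the largest value at most $\tau_0$ with $\omega\ge n^{-1/8}$. It exists because $\omega\to1$ and $n\to\infty$ as $\tau\to0$. Differentiation gives $d\log\alpha/d\log\tau=\omega$. For $t\in(\tau,\tau_0]$ we have $\omega(t)<n(t)^{-1/8}\le(t/\tau_0)^{1/8}$, so $\log\alpha$ has fallen by at most $8$. We may therefore assume
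$$\alpha\ge e^{-8}\alpha_0,\qquad1\le n\le N,\qquad\omega\ge n^{-1/8},\qquad N\tau\ge1.\tag{3}$$

**The weights.** Let $\hat p$ be the empirical frequencies in a first stretch of length $N$. The algorithm computes
$$u_w=\frac1{\hat p_w+\tau},\qquad\hat r_w=\hat p_wu_w\le1.$$
The analysis also uses $r_w=p_wu_w$, $\ e_w=p_w\sqrt{u_w/q}$, and $\tilde O=q^{-1/2}\operatorname{diag}(\sqrt u)\,O$. Note that $\tilde O_{wh}\le e_w/\kappa$.

**Lemma 3.** With probability at least $0.99$,
$$cI\preceq\tilde O^\top\tilde O\preceq CI,\qquad\tilde O^\top\operatorname{diag}(\hat r)\tilde O\succeq c\,\omega I,\tag{4}$$
and, simultaneously for all $j\ge1$,
$$\sum_we_w^2\le C,\quad\sum_we_w^2\hat r_w\le C\omega,\quad\sum_we_w^2r_w^j\le(Cj)^j\omega,\quad\sum_w(r_w+\hat r_w)r_w^j\le(Cj)^jn.\tag{5}$$

From now on we condition on such weights.

**The bigram matrices.** Let $B\le C(1+\log n)$ be the integer specified below, and put $L=\lceil N/B\rceil$. Take $2B$ further stretches of length $L+1$, with gaps of length $L$. Since $N\ge\alpha$ is large, they fit in the text, and we may treat all stretches as independent at a cost of $0.01$ in probability.

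From the $b$th pair of stretches $(x,x')$, form
$$M_b=\frac\gamma{qL}\operatorname{diag}(\sqrt u)\sum_{i=1}^L(\delta_{x_{i+1}}-\delta_{x'_i})\delta_{x_i}^\top\operatorname{diag}(\sqrt u),\qquad Z_b=\begin{pmatrix}0&M_b\\M_b^\top&0\end{pmatrix}.$$
The rows of $Z_b$ are indexed by two copies of the vocabulary. We extend functions of words to both copies.

The mean of $M_b$ is $\gamma\tilde O(TD-\pi\pi^\top)\tilde O^\top$. The middle matrix has range $\mathbf 1^\perp$. By interlacing, its $m-1$ nonzero singular values are at least $\sigma_{\min}(TD)\ge\kappa^2$. By (4), we can therefore choose constants $\gamma,c_0>0$ so that the nonzero eigenvalues of $H=EZ_b$ have absolute values in $[c_0,1]$.

**The polynomial.** For a large constant integer $A$, let
$$\ell=1+\Big\lfloor\frac{\eta\log_2n}{4A}\Big\rfloor,\qquad B=2A\ell,$$
$$R(z)=\sum_{i=\ell}^{A\ell}\binom{A\ell}{i}z^{2i}(1-z^2)^{A\ell-i}=\sum_{k=2\ell}^B\beta_kz^k.$$
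Write $\operatorname{Av}$ for the average over ordered tuples of *distinct* indices in $\{1,\dots,B\}$, and define
$$F=\sum_k\beta_k\operatorname{Av}Z_{b_1}\cdots Z_{b_k}.$$
Then $EF=R(H)$.

**The output.** Let $S=\operatorname{diag}(\sqrt{\hat r})$, and let $\Xi$ be a $2v\times(m-1)$ standard Gaussian matrix. Let $f$ be $\operatorname{diag}(\sqrt u)$ times the top half of $FS\Xi$. Return $y(w)=(1,f_w)$, where $f_w$ is row $w$ of $f$.

To compute this, set $\Phi_\emptyset=S\Xi$ and $\Phi_{\mathcal I}=\sum_{b\in\mathcal I}Z_b\Phi_{\mathcal I\setminus b}$ for $\mathcal I\subseteq\{1,\dots,B\}$. Thus $\Phi_{\mathcal I}$ sums the products over all orderings of $\mathcal I$, and $FS\Xi$ is a known linear combination of these matrices. Only words occurring in the text are involved. Since $2^B\le Cn^{\eta/2}$, the cost is $O(B2^BN)=O(N^{1+\eta})$.

The analysis rests on the next lemma. Call a vector *flat* if its entries are bounded in modulus by $e_w$, and a matrix *flat* if its entries are bounded in modulus by $e_we_{w'}$. Put
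$$\|X\|_*^2=\sum_{w,w'}r_w\hat r_{w'}|X(w,w')|^2.$$

**Lemma 4.** Let $1\le k\le B$. Let each of $A_0,\dots,A_k$ be either the identity or a deterministic flat complex matrix, and set
$$X=\operatorname{Av}A_0Y_{b_1}A_1\cdots Y_{b_k}A_k,\qquad Y_b=Z_b-H.$$

(i) For deterministic flat vectors $a,a'$, $\ E|a^\top Xa'|^2\le(C/\alpha)^kn^{-1/4}$.

(ii) If some $A_i$ is flat, then $E\|X\|_*^2\le(C/\alpha)^k\omega$. If all are the identity, then $E\|X\|_*^2\le(C/\alpha)^kn$.

**Proof of Theorem 2(a):** We first bound $R$. Write $\zeta=z^2$. If $|\zeta|\le1/(4A)$, then
$$|R(z)|\le e^{-\ell}\big(e|\zeta|+|1-\zeta|\big)^{A\ell}\le1.$$
If $|1-\zeta|\le1-c_0^2/2$, put $\theta=c_0^2/8$. For large $A$,
$$|1-R(z)|\le\theta^{-\ell}\big(\theta|\zeta|+|1-\zeta|\big)^{A\ell}\le\theta^{-\ell}(1-c_0^2/4)^{A\ell}\le\tfrac12.$$
These two regions are disjoint for large $A$. Their boundary $\Gamma$ in the $z$-plane is a fixed contour enclosing the spectrum of $H$, at distance at least $c$ from it.

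Substitute $Z_b=H+Y_b$ in $F$ and collect the terms with $k$ factors $Y$. With $G(z)=(zI-H)^{-1}$, this gives
$$F-R(H)=\sum_{k=1}^B\frac1{2\pi i}\oint_\Gamma R(z)\operatorname{Av}G(z)Y_{b_1}G(z)\cdots Y_{b_k}G(z)\,dz.$$
To verify the identity, expand $G$ in powers of $1/z$ on a large circle, and then deform the circle to $\Gamma$.

By (4), unit vectors in the range of $H$ have entries at most $Ce_w$ in modulus. So on $\Gamma$, $G(z)$ is $z^{-1}I$ plus a bounded multiple of a flat matrix. The $k$th summand splits into $2^{k+1}$ integrals of terms covered by Lemma 4, with coefficients at most $C^k$.

The term containing only identities integrates to the coefficient $\beta_k$, which vanishes for $k<2\ell$. For $k\ge2\ell$ we have $n^2\le C^k$, so $n\le C^k\omega$ by (3). Also $\|R(H)\|_*\le C\omega$ by (5). Minkowski's inequality and (3) now give, for large $\alpha_0$,
$$E\|F\|_*^2\le C\omega,\qquad E|a^\top(F-R(H))a'|^2\le\frac{C\omega^2}\alpha\quad\text{for flat }a,a'.\tag{6}$$

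Let $V$ contain the $m-1$ leading left singular vectors of $EM_b$, padded with zeros. Its top half is $\tilde OJ$, where $J$ has singular values in $[c,C]$ and range $\mathbf 1^\perp$. By (4) and (5),
$$c\omega I\preceq V^\top S^2V\preceq C\omega I.$$
Since $R$ is even, the columns of $V$ are eigenvectors of $R(H)$, with eigenvalues at least $1/2$. The columns of $V$ and $S^2V$ are bounded multiples of flat vectors. Hence (6) shows that, with probability at least $0.99$,
$$\sigma_{\min}(V^\top FS)\ge\frac{\sigma_{\min}(V^\top FS^2V)}{\|SV\|}\ge c\sqrt\omega.$$

Given $F$, the square matrix $V^\top FS\Xi=q^{-1/2}J^\top O^\top f$ has independent Gaussian columns with covariance at least $c\omega I$. Also $E\sum_wp_w\|f_w\|^2\le(m-1)E\|F\|_*^2$. So, except with a further probability $0.02$,
$$\sigma_{\min}(J^\top O^\top f)\ge c\sqrt{q\omega},\qquad\sum_wp_w\|f_w\|^2\le C\omega.$$

Set $\Lambda=(J^\top O^\top f)^{-1}J^\top$. Then $J^\top(O^\top f\Lambda-I)=0$, so each column of $O^\top f\Lambda-I$ is constant. Subtracting these constants from $\Lambda^\top f_x$ gives a linear function $z$ of $y(x)$ with $E[z\mid h]=\delta_h$. Thus $W$ is invertible and $z=W^{-1}y$. The mean of $z$ is $\pi$, and its total variance is at most $C\omega\|\Lambda\|^2\le C/q$. The quality of $y$ is therefore at least $cq$. $\square$

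## 3 Discussion: effect of word frequencies on accuracy

### 3.1 The two terms

The formula has a simple informal reading. Suppose we have learned the roles of words that cover a fraction $q$ of the text. A new word of frequency $p_w$ appears next to one of them about $Np_wq$ times, so we can learn its role if $p_w$ exceeds $\tau=1/(Nq)$. This process sustains itself when $N\tau q(\tau)\gtrsim1$, which is the first term of $N_d$.

The text then contains about $Nq^2$ usable pairs and $Nq^3$ usable triples. Pairs determine the spectrum of $T$, while its entries require triples. This is the second term.

### 3.2 Why the normalization matters

Knowing the range of $O$ does not by itself give a good embedding. If $U$ is an exact orthonormal basis of that range, then $W^{-1}U^\top\delta_x=(O^\top O)^{-1}O_x$. Its quality is at most $C\|p\|_2^4/\|p\|_3^3$, because it places most of its weight on the most frequent words.

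For $p_w\propto w^{-2/3}$ this quality is $O(v^{-1/3})$, and Lemma 1 would ask for order $v$ words to estimate $T$ to fixed accuracy. Our algorithm needs order $v^{3/4}$ words, including those spent finding the embedding.

## 4 Prior work and conclusion

The closest earlier result is that of Huang et al. (2018), discussed above. Abraham, Gassiat and Naulet (2021, 2023) obtain minimax rates for two-state HMMs, with finite alphabets and with smooth emission densities, emphasizing models close to independence. Sanders, Proutière and Yun (2020) cluster block Markov chains, in which all symbols have comparable frequencies. We know of no earlier characterization for arbitrary frequency distributions.

Several ingredients come from earlier work.

- The diagonalization in Lemma 1 follows Chang (1996), Mossel and Roch (2006), and Anandkumar, Hsu and Kakade (2012).
- Scaling by word frequencies is standard in spectral word embeddings (Stratos et al., 2014; Dhillon, Foster and Ungar, 2015). The smoothed scaling is also used in spectral clustering (Qin and Rohe, 2013).
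- Products over distinct pieces of data are relatives of the self-avoiding walks of Massoulié (2014), Mossel, Neeman and Sly (2018), and Hopkins and Steurer (2017), and of the unbiased moment estimates of Kong and Valiant (2017). The subset recursion is the one used in color coding (Alon, Yuster and Zwick, 1995).
- The role of $\sum_wp_w^2$ is familiar from random graphs with given expected degrees (Chung and Lu, 2002) and degree-corrected block models (Gulikers, Lelarge and Massoulié, 2017).

The main new steps are the projector estimate, whose variance is controlled uniformly over frequency distributions, and the matching lower bounds. Together they show that, up to constants, the cost of the reduced model depends on the vocabulary only through $q(\tau)$. The optimal dependence on the number of states and on the conditioning remains open.

## References

Abraham, K., Gassiat, E., and Naulet, Z. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936, 2021.

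Abraham, K., Gassiat, E., and Naulet, Z. Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293, 2023.

Alon, N., Yuster, R., and Zwick, U. Color-coding. *JACM*, 1995.

Anandkumar, A., Hsu, D., and Kakade, S. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

Chang, J. Full reconstruction of Markov models on evolutionary trees. *Mathematical Biosciences*, 1996.

Chung, F. and Lu, L. Connected components in random graphs with given expected degree sequences. *Annals of Combinatorics*, 2002.

Dhillon, P., Foster, D., and Ungar, L. Eigenwords: spectral word embeddings. *JMLR*, 2015.

Foster, D., Rodu, J., and Ungar, L. Spectral dimensionality reduction for HMMs. arXiv:1203.6130, 2012.

Gulikers, L., Lelarge, M., and Massoulié, L. Non-backtracking spectrum of degree-corrected stochastic block models. *ITCS*, 2017.

Hopkins, S. and Steurer, D. Efficient Bayesian estimation from few samples. *FOCS*, 2017.

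Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. *COLT*, 2009.

Huang, Q., Kakade, S., Kong, W., and Valiant, G. Recovering structured probability matrices. *ITCS*, 2018.

Kong, W. and Valiant, G. Spectrum estimation from samples. *Annals of Statistics*, 2017.

Massoulié, L. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

Mossel, E., Neeman, J., and Sly, A. A proof of the block model threshold conjecture. *Combinatorica*, 2018.

Mossel, E. and Roch, S. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

Qin, T. and Rohe, K. Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NIPS*, 2013.

Sanders, J., Proutière, A., and Yun, S.-Y. Clustering in block Markov chains. *Annals of Statistics*, 2020.

Stratos, K., Kim, D., Collins, M., and Hsu, D. A spectral algorithm for learning class-based n-gram models of natural language. *UAI*, 2014.

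## Appendix: supplemental material

### Proof of Lemma 1

Put $\Delta=(N\theta^d)^{-1/2}$. By clipping the outputs to their possible ranges, we may assume that $\Delta$ is small. Form the empirical versions of the moments in (1).

The estimates below are invariant under invertible linear changes of $y$, so we may analyze them with $W=I$. Then $E[\|y\|^2\mid h]\le C/\theta$. By conditional independence and (2), all the moments in (1) of order at most $d$ have error at most $C\Delta$, with probability $0.99$.

For $d=2$, return the characteristic polynomial of $\hat\Sigma'\hat\Sigma^{-1}=T+O(\Delta)$.

For $d=3$, put $\Theta(a)=\hat K(a)(\hat\Sigma')^{-1}$. By (1),
$$\Theta(a)=T\operatorname{diag}(a)T^{-1}+O(\Delta\|a\|).$$
In particular, $\operatorname{tr}(\Theta(a)^2)=(1+O(\Delta))\|a\|^2$. Draw $a$ with density proportional to $\exp(-\operatorname{tr}(\Theta(a)^2)/2)$. With probability $0.99$, $\|a\|\le C$ and the coordinates of $a$ are at least $c$ apart.

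Then $\Theta(a)$ has simple real eigenvalues. After relabeling, its spectral projectors satisfy $\Pi_h=T\delta_h\delta_h^\top T^{-1}+O(\Delta)$. Define $\hat W_{jh}=\operatorname{tr}(\Pi_h\Theta(\delta_j))$, so that $\hat W=I+O(\Delta)$. The estimates
$$\hat\pi=\hat W^{-1}\hat\mu,\qquad\hat T=\hat W^{-1}\hat\Sigma\hat W^{-\top}\operatorname{diag}(\hat\pi)^{-1}$$
have error $O(\Delta)$. $\square$

### Proof of Lemma 2

**The models.** Sort $p$ in decreasing order and split the vocabulary into consecutive groups of $m$ words. Put $a_g=p_{gm}$ and $a_0=p_1$. If there is an incomplete last group, give it $a_g=0$. In each complete group, assign the colors $1,\dots,m$ to the words by an independent uniform bijection.

For $\pi$ near the uniform distribution $\pi_0$, use Gram–Schmidt to choose vectors $\phi_\pi(h)\in\mathbb R^{m-1}$, smooth in $\pi$, with mean zero and identity covariance under $\pi$. Define
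$$Q_\pi(i,h)=\frac1m\Big(1+\frac12\langle\phi_{\pi_0}(i),\phi_\pi(h)\rangle\Big).$$
At $\pi_0$ this equals $\frac12I+\frac1{2m}\mathbf 1\mathbf 1^\top$. Nearby, it is column stochastic with entries and singular values bounded below. The vector $Q_\pi\pi$ is uniform, and
$$Q_\pi\operatorname{diag}(\pi)Q_\pi^\top\quad\text{does not depend on }\pi.\tag{7}$$

For a word $w$ in group $g$, set
$$O_{wh}=p_w-a_g+ma_gQ_\pi(\operatorname{color}(w),h).$$
Then $O\pi=p$. Equivalently, each position independently selects group $g$ with probability $\nu_g=ma_g$, and emits the word in that group whose color is drawn from $Q_\pi(\cdot,h)$. With the remaining probability the position is *null*, and emits a word independently of everything else.

Let
$$T=\tfrac12\pi\mathbf 1^\top+\tfrac12\big(\lambda I+(1-\lambda)\pi\mathbf 1^\top\big).$$
We compare two hypotheses.

- For $d=3$, take $\lambda=1$, and compare $\pi_0$ with $\pi_0+5\epsilon(\delta_1-\delta_2)$.
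- For $d=2$, take $\pi=\pi_0$, and compare $\lambda=1/2$ with $\lambda=1/2+5\epsilon$.

In the first case, some entry of $T$ differs by more than $2\epsilon$ under every relabeling. In the second, the traces differ by more than $2\epsilon$. Condition (H1) holds for small $\epsilon$ and $\kappa$.

**Verification of (H2).** The rows of $O$ in a complete group $g$ form the matrix $(ma_gI+b\mathbf 1^\top)Q'$, where $b\ge0$ and $Q'$ is a row permutation of $Q_\pi$. By the Sherman–Morrison formula, its smallest singular value is at least $ca_g$.

Call $g$ good if $a_g\ge\min(\kappa_0,1/2)\,a_{g-1}$. All frequencies in group $g$ are at most $a_{g-1}$, so a good group contributes at least $ca_{g-1}I$ to $\sum_wO_wO_w^\top/p_w$. Here $c$ depends only on $m$ and $\kappa_0$.

Group 1 is good. Along the other, bad, groups, the values $a_{g-1}$ at least halve each time, so they sum to at most $2a_0$. Thus, for $t\le p_1$,
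$$\sum_{p_w\ge t}p_w\le3m\sum_{g\text{ good},\ a_{g-1}\ge t}a_{g-1}.$$
Every word in a group on the right has frequency at least $\min(\kappa_0,1/2)t$. This proves (H2) for every coloring, when $\kappa$ is small.

**Reduction to a core.** View the first summand of $T$ as a restart occurring with probability $1/2$. Restarts divide the hidden sequence into independent *sentences* with geometric lengths. Give the estimator $N$ complete sentences, their boundaries, and the group or null status of every position. The boundaries, statuses and null words have the same law under both hypotheses.

Form a bipartite multigraph whose vertices are sentences and groups, with one edge for each non-null position. Repeatedly delete an edge that has an endpoint of degree one. Call the remaining graph the *core*.

At each deletion, the word on the deleted edge is uniform in its group and independent of the words on the remaining edges. If the leaf is a group, this holds because its coloring affects no other remaining edge. If the leaf is a sentence, it holds because the color at that position is uniform and independent of the colorings and of the other sentences.

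So only the core contributes to the Kullback–Leibler divergence between the two mixtures over colorings. By data processing, this contribution is at most the divergence between the laws of the colors on the core edges. That divergence is a sum over sentences.

A sentence with fewer than $d$ core edges contributes zero. For $d=3$ this uses (7) and the fact that the state is constant within a sentence. Any other sentence $s$, of length $L_s$, contributes at most $C\epsilon^2L_s$, by the chain rule for its states and colors. Hence
$$\mathrm{KL}\le C\epsilon^2\,E\sum_sL_s\,\mathbf 1\{s\text{ has at least }d\text{ core edges}\}.\tag{8}$$

**Counting these sentences.** Call a group *heavy* if $a_g>\tau$, and *light* otherwise. Then
$$\nu_*:=\sum_{g\text{ heavy}}\nu_g\le2q,\qquad\chi:=\sum_{g\text{ light}}\nu_g^2\le2m^2\tau q.$$
Put $\varrho=\nu_*+\sqrt\chi\le2$.

For a sentence $s_0$ counted in (8), build a witness subgraph as follows. While $s_0$ has fewer than $d$ edges in the witness, leave it by an unused core edge. Continue along unused core edges until first reaching a heavy group or a vertex already in the witness. This is possible because every core vertex has degree at least two. At most $d$ walks are made.

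Fix the sentence lengths, and suppose the walks visit $j$ new sentences $s_1,\dots,s_j$. Put $\mathcal L=\sum_{i=0}^jL_{s_i}$. Each new sentence is entered through two positions that select the same light group, an event of probability $\chi$. Each walk ends in one of three ways.

1. It reaches a heavy group. This has probability $\nu_*$.
2. It reaches an old light group. There are at most $\mathcal L$ choices, each of probability at most $\sqrt\chi$.
3. It passes through a new light group into an old sentence. There are at most $\mathcal L$ choices of final position, each of probability at most $\chi$.

The positions used are distinct, so these factors multiply. A walk of type 1 or 2 adds one edge at $s_0$, and a walk of type 3 adds at most two. The endings together therefore contribute at most $C\mathcal L^3\varrho^d$.

There are at most $C(j+1)^3$ choices of walk lengths and types. There are at most $L_{s_0}^3\prod_{i\ge1}L_{s_i}^2$ choices of exit and entry positions. Finally, $\mathcal L\le(j+1)\prod_iL_{s_i}$. Averaging over the independent lengths bounds the expectation in (8) by
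$$C\varrho^d\sum_{j\ge0}(j+1)^6\chi^j\big(N\,EL_s^7\big)^{j+1}\le CN\varrho^d,$$
since $N\chi\le2m^2c_1$ is small.

It follows that $\mathrm{KL}\le C\epsilon^2(Nq^d+1)\le Cc_1$. For small $c_1$, Pinsker's inequality puts the two mixtures within total variation $1/2$. An estimator succeeding with probability $0.9$ on the whole class would show that this distance is at least $0.8$. $\square$

### Proof of Lemma 3

We first prove (5). Except with probability $C/N$, every state $h$ occupies at least $\pi_hN/2$ positions of the counting stretch. Condition on such a hidden sequence. Then $N\hat p_w$ is a sum of independent Bernoulli variables, with mean between $Np_w/2$ and $Np_w/\kappa$.

Let $\rho_w=(p_w+\tau)/(\hat p_w+\tau)$. We always have $\rho_w\le1+Np_w$, because $N\tau\ge1$. By Chernoff's bound, $\rho_w\le4$ except with probability $\exp(-Np_w/16)$. Hence $E\rho_w^j\le(Cj)^j$.

The variable $\hat r_w$ is increasing and concave in the count, while $\rho_w$ is decreasing. Therefore
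$$E[\hat r_w\rho_w^j]\le E\hat r_w\,E\rho_w^j\le(Cj)^j\bar r_w.$$
Now substitute $r_w=\bar r_w\rho_w$ and $e_w^2=p_w\bar r_w\rho_w/q$, and use $\sum_w\bar r_w^2\le n$. This gives (5) in expectation. Markov's inequality, with failure probabilities proportional to $2^{-j}$, gives it simultaneously for all $j$. The upper bound in (4) follows from $\sum_we_w^2\le C$.

For the lower bounds, let $j\in\{1,2\}$ and $g(t)=(t/(t+\tau))^j$. Integrate (H2) against $g'(t)\,dt$ and use $g(t/\kappa)\le\kappa^{-2}g(t)$. This yields
$$\sum_w\bar r_w^j\,\frac{O_wO_w^\top}{p_w}\succeq\kappa^3\Big(\sum_wp_w\bar r_w^j\Big)I.\tag{9}$$
The sum on the right is $q$ for $j=1$ and $q\omega$ for $j=2$.

Call $w$ miscounted if $\hat p_w\notin[p_w/2,2p_w]$. By (2), this has unconditional probability at most $C/(Np_w)$. The expected trace of the miscounted terms in (9) is thus at most $(C/N)\sum_w\bar r_w^j$. For $j=1$ this is at most $C/(N\tau)=Cq/\alpha$. For $j=2$ it is at most $Cn/N\le Cq\omega/\alpha$.

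For large $\alpha_0$, Markov's inequality shows that, with probability $0.999$, the other words supply at least half of both lower bounds in (9). For these words, $u_w\ge\bar r_w/(2p_w)$ and $\hat r_w\ge\bar r_w/2$. This proves (4). $\square$

### Proof of Lemma 4

**Covariances.** Each $M_b$ is a sum of signed, weighted indicators involving two positions. Two such terms can share a position only when their indices $i,i'$ differ by at most one. The probability of specified words at up to four distinct positions is at most $C$ times the product of their frequencies. If the terms share no position, conditioning on the hidden states bounds their covariance by this product times $C(1-\kappa)^{|i-i'|}$. Consequently,
$$\big|E\,Y_b(w_1,w_2)Y_b(w_3,w_4)\big|\le\frac C{Lq^2}\sum_{\mathcal M}\ \prod_{\{i,j\}\in\mathcal M}\mathbf 1\{w_i=w_j\}\,r_{w_i}\prod_{i\text{ unmatched}}\sqrt q\,e_{w_i}.\tag{10}$$
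Here $\mathcal M$ ranges over the seven partial matchings between $\{1,2\}$ and $\{3,4\}$. Equality refers to the underlying words.

**Expansion into graphs.** Expand the square in (i) or (ii), obtaining two copies of the product. The expectation vanishes unless both copies use the same set of indices $b$. It therefore equals $1/(B(B-1)\cdots(B-k+1))$ times a sum over permutations $\sigma$ of $\{1,\dots,k\}$. Factor $i$ of the first copy is paired with factor $\sigma(i)$ of the second.

Take absolute values and apply (10) to each pair. The falling factorial is at least $(B/3)^k$, so the prefactors multiply to at most
$$\Big(\frac C{BLq^2}\Big)^k\le\Big(\frac C{\alpha n}\Big)^k.$$

Represent each resulting term by a graph with one node for each of the $4k$ row and column indices of the $Y$'s. Every node has an inner side and an outer side. Each side is either joined to another node or *capped*.

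- On the inner side, a matched node is joined to the other copy by a *rung* of weight $r_w$. An unmatched node has a cap of weight $\sqrt q\,e_w$.
- On the outer side, an interior identity $A_i$ joins two neighboring nodes of the same copy, with weight one. An interior flat $A_i$ gives each of them a cap of weight $e_w$.
- In (ii), $A_0=I$ joins the first nodes of the two copies by an *end edge* of weight $r_w$. Likewise, $A_k=I$ gives an end edge of weight $\hat r_w$.
- In all other cases, including (i), the extreme nodes have outer caps of weight $e_w$. Summing out any index beyond a flat $A_0$ or $A_k$ costs a constant, by (5).

Every component is a path or a cycle, and all its nodes carry the same word. Summing over the two copies of the vocabulary costs at most $2^{4k}$.

Call rungs and end edges *crossings*. Consider a component with $j$ crossings, and sum over its word. By (5), a path contributes at most $C(Cj)^j$, with an additional factor $\omega$ if it contains a rung. (We use $0^0=1$.) A cycle has an even number $j\ge2$ of crossings and contributes at most $(Cj)^jn$.

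**Counting graphs.** Call a cycle *short* if it has exactly two crossings. Let $s_1$ count the short cycles with two rungs. Each forces $|\sigma(i+1)-\sigma(i)|=1$ for a different $i$, so $s_1\le k-1$. Let $s_2\le2$ count those with one rung and one end edge. These force $\sigma(1)=1$ or $\sigma(k)=k$. Put
$$t=k-s_1-s_2\ge-1,\qquad t_+=\max(t,0).$$

The short cycles of the first kind divide $\{1,\dots,k\}$ into $k-s_1$ intervals, on each of which $\sigma$ moves in steps of $\pm1$. After $C^k$ choices, $\sigma$ is thus determined by $t_+$ further values. So at most $C^kB^{t_+}$ graphs have a given $t$.

At most $2t+2$ crossings lie outside short cycles. The product of the factors $C(Cj)^j$ over all components is therefore at most $C^kB^{2t_+}$. Since $B^3\le Cn^{1/4}$, the whole sum is bounded by
$$(C/\alpha)^k\max_{\text{graphs}}\ n^{\,\mathrm{cyc}-k+t_+/4},\tag{11}$$
where $\mathrm{cyc}$ is the number of cycles. We have not yet used the extra factors $q$ and $\omega$.

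Suppose at most $2k+g$ crossings lie on cycles. Cycles that are not short have at least four crossings, so
$$\mathrm{cyc}-k\le-t+\frac{2t+g}4=\frac{g-2t}4.\tag{12}$$

**The three cases.** In (i) there are no end edges. Thus $g=0$ and $t\ge1$, and the exponent in (11) is at most $-1/4$.

In (ii) with only identities, take $g=2$. Since $t\ge-1$, the exponent is at most $1$.

In (ii) with some flat $A_i$, some node has an outer cap and lies on no cycle. At most $2k-1$ rungs then lie on cycles, so we may take $g=1$. Also $t\ge0$, because $t=-1$ would force every $A_i$ to be the identity. By (12), the exponent is at most zero when $t\ge1$. It is also at most zero when $t=0$, since $\mathrm{cyc}-k$ is an integer.

Finally, every graph in this last case carries an extra factor of at most $\omega$. If some matching in (10) is incomplete, at least two inner caps occur, and they supply a factor $q\le\omega$. Otherwise the node with an outer cap lies on a path containing a rung, and that path supplies the factor $\omega$. $\square$
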